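# Ranking Instances from Multiple-Instance Data with a Nearly Constant SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Doran and Ray (2014) observed that a support vector machine (SVM), trained on instances that inherit the labels of their bags, can rank instances well while classifying them at chance level. Risk bounds cannot explain this: when negative instances occur mostly in positive bags, the hinge risk is minimized by a constant. We analyze the exact SVM solution in this regime, with one instance drawn from each of $n$ bags. We assume a bounded density with bounded support, and a negative region that is a finite union of convex bodies on which the density is bounded below.

With a fixed Gaussian kernel and fixed regularization, the score lies within $\exp(-n^{\Omega(1)})$ of a constant. Nevertheless, in one dimension its area under ROC (AUC) tends to 1. In dimension $d$, its asymptotic AUC error is at most $17dL\rho/R$ when the data lie in a ball of radius $R$, the positive instances have at most $L$ times the uniform density on that ball, and the negative instances lie in a ball of radius $\rho$.

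We also prove a lower bound showing that this does not extend to all universal kernels. There are one-dimensional threshold problems on which the Laplace-kernel SVM has asymptotic expected AUC arbitrarily close to 0, even with its parameters chosen in hindsight.

## Introduction

A multiple-instance (MI) learner receives labels for *bags* of instances, but not for the instances themselves (Dietterich, Lathrop, and Lozano-Pérez 1997). In drug design, for example, an assay reveals whether a molecule is active, while a chemist wants to know which of its conformations are responsible. The simplest approach, single-instance learning (SIL), copies each bag's label to its instances and runs a supervised learner.

Doran and Ray (2014) justified SIL in a model where bags are distributions. A positive instance always receives a positive label, and a negative instance receives one with probability at most $1-\gamma$. A good estimate of the label probability therefore gives a good ranking, and they obtain such an estimate by minimizing squared loss.

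Their experiments, however, use SVMs, and the hinge loss does not estimate label probabilities. Suppose that every negative instance receives a positive label more than half the time, as happens for large bags of independent instances. Then the population minimizer of the hinge risk is $1$ on the negative instances, and the constant $1$ is optimal everywhere. Any ranking ability of the SVM must come from its *deviation* from this constant, which looks like sampling noise.

We ask whether the guarantee for SIL extends to the SVM in this regime, and obtain two results under the regularity conditions of Definition 1 below.

First, for the Gaussian kernel, the deviation carries the instance concept. It is smaller than every inverse power of the sample size. In one dimension, however, it is positive at most positive instances and exponentially larger there than at *any* negative instance, so the AUC tends to 1. In higher dimensions we prove an explicit bound, which is near 1 when the negative region is small compared with the spread of the positive instances.

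Second, for the Laplace kernel on the line, the deviation mainly records the spacing of the training points. On suitable threshold problems the ranking is almost completely reversed, for all bandwidths and regularization parameters at once. The Gaussian SVM ranks perfectly in the limit on these same problems.

## Bag-Labeled Instances and the SVM

In the model of Doran and Ray, a bag is a distribution over instances, and negative bags give no mass to positive instances. We draw $n$ bags independently and one instance from each, as in their theorems. This gives independent and identically distributed (IID) pairs $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, where $y_i$ is the bag label.

Let $D$ be the law of $x_i$, and let $c(x)=\Pr(y_i=+1\mid x_i=x)$. We call a sample point a *plus point* or a *minus point* according to $y_i$, and write $n_+$ and $n_-$ for their numbers. The words *positive* and *negative* refer to true instance labels.

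**Definition 1 (Regular high-noise process).** *Let $X\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin. A process is a regular high-noise process if:*

1. *$D$ has a bounded density supported in $X$.*
2. *The set $A\subset X$ of negative instances is a finite union of convex bodies (compact convex sets with nonempty interior). The density is bounded away from zero on $A$, and $D(A)<1$.*
3. *$c=1$ outside $A$, and $\frac12+\beta\le c\le1-\gamma$ on $A$ for some $\beta,\gamma>0$.*

No margin between the classes and no smoothness of $c$ is required. If each bag consists of $r$ IID instances (Blum and Kalai 1998), then $c=1-D(A)^{r-1}$ on $A$, so Condition 3 holds for all large $r$.

Let $H$ be the reproducing kernel Hilbert space of a kernel $K$. For $h=w+b$ with $w\in H$ and $b\in\mathbb R$, write $\|h\|=\|w\|_H$. An *SVM solution* with parameter $C>0$ is an exact minimizer of

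$$
\tfrac12\|h\|^2+C\sum_{i=1}^n\bigl(1-y_ih(x_i)\bigr)_+ . \tag{1}
$$

**Definition 2 (AUC and separation).** *Let $x_+$ and $x_-$ be independent draws from $D$, conditioned to be positive and negative. Then $\mathrm{AUC}(h)$ is the probability that $h(x_+)>h(x_-)$, with ties counted as one half, and*

$$
\mathrm{sep}(h)=\Pr\Bigl(h(x_+)>\max_{A}h\Bigr).
$$

Clearly $\mathrm{AUC}(h)\ge\mathrm{sep}(h)$.

We write $\|u\|_S=\sup_S|u|$, and $|S|$ for Lebesgue measure. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. The letters $M$ and $\kappa$ denote large and small positive constants. They may change from line to line and depend on any fixed quantity, but not on $n$ or the sample.

## Learning High-AUC Concepts with the Gaussian Kernel

The intuition is as follows. To improve on the constant $1$, the SVM must exploit an accident of the sample. With the Gaussian kernel, it does so using essentially a polynomial of the *lowest degree* that can exploit one. A polynomial that stayed small on $A$ and on a large set outside $A$ could be approximated on $A$ by one of much lower degree. The lowest-degree polynomial must therefore grow outside $A$, and the plus points there determine the sign of that growth.

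**Theorem 1.** *Fix a regular high-noise process and a Gaussian kernel $K(x,x')=\exp(-|x-x'|^2/2\sigma^2)$. Let $h$ range over all SVM solutions with $0<C\le\exp(n^{1/(6d)})$.*

*(a) W.h.p., all these solutions induce the same ranking and satisfy $\sup|h-1|\le C\exp(-n^{1/(6d)})$.*

*(b) If $d=1$, then $\mathrm{sep}(h)\to1$ in probability. In particular, $\mathrm{AUC}(h)\to1$ in probability.*

*(c) In any dimension, suppose that $A$ lies in a ball of radius $\rho$ and that $x_+$ has density at most $L/|X|$. Then*

$$
\mathrm{AUC}(h)\ \ge\ \mathrm{sep}(h)\ \ge\ 1-17\,dL\rho/R-o_P(1).
$$

We prove the theorem through six lemmas. Rescaling changes neither $L$ nor $\rho/R$, so we take $\sigma=1$. We work on the event $1\le n_-<n_+$, which holds w.h.p.

### Removing the constant

Define the *gain* of a function $u$ by

$$
\Gamma(u)=\sum_{y_i=-1}u(x_i)-\sum_{y_i=+1}u(x_i)_+ .
$$

It is concave and positively homogeneous.

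**Lemma 1.** *The functional $\Gamma(u)-\frac12\|u\|^2$ has a maximizer $g\in H+\mathbb R$, unique up to its constant term. Put $\delta=\|g\|$. Every maximizer has the following properties.*

*(i) Its constant term is at most $\delta$ in absolute value, and $|g|\le2\delta$ everywhere.*

*(ii) $\Gamma(g)=\delta^2$, and $\Gamma(u)\le\delta\|u\|$ for all $u\in H$.*

*(iii) For every nonnegative $u\in H$,*

$$
\sum_{y_i=+1,\ g(x_i)>0}u(x_i)\ \le\ \sum_{y_i=-1}u(x_i)+\delta\|u\|.
$$

*Moreover, if $C\delta\le1$, the SVM solutions are exactly the functions $1-Cg$ with $g$ a maximizer.*

*Proof.* Every $w\in H$ satisfies $|w|\le\|w\|$. So $\Gamma(w+b)$ has slope $n_--n_+<0$ in $b$ when $b>\|w\|$, and slope $n_->0$ when $b<-\|w\|$. This proves (i). It also gives existence, since we may restrict $w$ to the span of the $K(x_i,\cdot)$ and the gain is at most $2n\|w\|$. Strict concavity in $w$ gives uniqueness.

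Stationarity along the ray through $g$ gives $\Gamma(g)=\delta^2$, so the maximum is $\delta^2/2$. The maximum along the ray through a nonzero $u\in H$ is $\Gamma(u)_+^2/(2\|u\|^2)$. This proves (ii).

The right derivative of the functional at $g$ in direction $-u$ is nonpositive. Together with Cauchy–Schwarz, this is (iii).

Finally, the value of (1) at $h=1-Cu$ is at least

$$
2Cn_--C^2\bigl(\Gamma(u)-\tfrac12\|u\|^2\bigr), \tag{2}
$$

with equality when $Cu\le2$ at all minus points. If $C\delta\le1$, then (i) gives equality at every maximizer. □

Almost surely $\delta>0$, because $H$ interpolates arbitrary values at distinct points and so contains a function of positive gain.

### Facts about polynomials

Let $P_j$ be the space of real polynomials of total degree at most $j$. Put $\varphi(x)=e^{-|x|^2/2}$ and $\Pi_j=\varphi P_j$. Partial derivatives map $\Pi_j$ into $\Pi_{j+1}$. We use three classical tools.

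**Markov's inequality** (Wilhelmsen 1974). On a convex body $B$, we have $\|\nabla p\|_B\le Mj^2\|p\|_B$ for $p\in P_j$. Hence, for $u\in\Pi_j$ with $\|u\|_A=1$ and $j\ge1$,

$$
\|\partial_l^2u\|_A\le Mj^4,\qquad \int_A|u|\ge\kappa j^{-2d}. \tag{3}
$$

For the second bound, shrink a convex piece of $A$ by the factor $\kappa j^{-2}$ toward a point of it where $|u|=1$.

**Remez's inequality** (Brudnyi and Ganzburg 1973). If $E$ is a measurable subset of a convex body $B$ with $|E|\ge\nu|B|$, then $\|p\|_B\le\omega(\nu)^j\|p\|_E$ for $p\in P_j$. Here $\omega(\nu)\le4d/\nu$, and $\omega(\nu)\to1$ as $\nu\to1$.

**The Green function** (Klimek 1991, Chapter 5; Levenberg 2006). For $z\in\mathbb C^d$, let

$$
V(z)=\sup\Bigl\{\frac{\log|q(z)|}{\deg q}:\ q\text{ a nonconstant complex polynomial},\ \|q\|_A\le1\Bigr\}.
$$

For a finite union of real convex bodies, $V$ is continuous and nonnegative, vanishes exactly on $A$, and tends to infinity with $|z|$. If $d=1$, it is harmonic on $\mathbb C\setminus A$. By definition,

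$$
|p(z)|\le\|p\|_A\,e^{jV(z)}\qquad(p\in P_j). \tag{4}
$$

Let $e_j(F)$ be the error of best uniform approximation of $F$ on $A$ by complex polynomials of degree at most $j$. The Bernstein–Walsh–Siciak theorem states that $\limsup_j e_j(F)^{1/j}\le e^{-t}$ whenever $F$ is holomorphic on $\{V<t\}$. Apply the uniform boundedness principle to the seminorms $e^{t'j}e_j$ on the bounded holomorphic functions. For fixed $0<t'<t$, this gives

$$
e_j(F)\le Me^{-t'j}\sup_{\{V<t\}}|F|, \tag{5}
$$

with $M$ independent of $F$ and $j$. If $F$ is real on $A$, the approximant may be taken real.

We also need two uniform laws of large numbers. Let $j=j(n)\ge1$ be deterministic.

**(U1)** Uniformly over $u\in\Pi_j$ with $\|u\|_A\le1$,

$$
\Gamma(u)/n\le-\kappa\int_A|u|+O_P\bigl(\sqrt{j^d/n}\bigr).
$$

Indeed, dropping the sample points outside $A$ can only increase $\Gamma$. What remains has mean

$$
-n\int_A\bigl[(2c-1)u_++(1-c)(-u)_+\bigr]\,dD .
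$$

Each summand is a 1-Lipschitz function of $u(x_i)1_A(x_i)$ that vanishes at zero. Symmetrization, contraction, and Cauchy–Schwarz in an $L^2(D|_A)$-orthonormal basis of $\Pi_j$ bound the expected uniform deviation by $M\sqrt{n\dim\Pi_j}$.

**(U2)** For a fixed measurable $S$, the sets $S\cap\{u>t\}$ with $u\in\Pi_j$ and $t\in\mathbb R$ have VC dimension $O(j^d)$. Their empirical frequencies, among all points or among the minus points, are therefore uniformly within $O_P(\sqrt{j^d/n})$ of the corresponding probabilities.

### The effective degree

**Lemma 2.** *For all large $j$:*

*(i) every $u\in\Pi_j$ belongs to $H$ and satisfies $\|u\|\le(M\sqrt j)^j\|u\|_A$;*

*(ii) some $u\in\Pi_j$ satisfies $\|g-u\|_X\le\delta(M/\sqrt j)^j$.*

*Proof.* The functions $\varphi(x)x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $H$ (Steinwart, Hush, and Scovel 2006). By (4) and Cauchy's estimate, the coefficients of $p\in P_j$ are at most $M^j\|p\|_A$ in absolute value. Since $\alpha!\le j^j$ for $|\alpha|\le j$, (i) follows.

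By the same expansion and Lemma 1(i), $g/\varphi$ extends to an entire function bounded by $2\delta e^{|z|^2/2}$. For $x\in X$, apply Cauchy's estimate to $\zeta\mapsto(g/\varphi)(\zeta x)$ on the circle $|\zeta|=\sqrt j/R$. The homogeneous Taylor term of degree $l$ is then at most $2\delta e^{j/2}(R/\sqrt j)^l$ on $X$. Summing over $l>j$ gives (ii). □

When $\delta<1$, define the *effective degree* $k>1$ by

$$
\delta=k^{-k/2}.
$$

Also define the best normalized gain in degree $j$:

$$
\lambda_j=\max\{\Gamma(u):u\in\Pi_j,\ \|u\|_A=1\}.
$$

If $\lambda_j\ge e^{-j}$, then Lemmas 1(ii) and 2(i) give $\delta\ge(M\sqrt j)^{-j}$. Therefore, as $j\to\infty$,

$$
\lambda_j\ge e^{-j}\quad\Longrightarrow\quad k\le(1+o(1))\,j. \tag{6}
$$

**Lemma 3.** *W.h.p., $2\delta\le\exp(-n^{1/(6d)})$, and hence $k\ge n^{1/(7d)}$. Moreover, $k^d/n\to0$ in probability.*

*Proof.* Take $j=\lceil n^{1/(6d)}\rceil$. Then $j^{-2d}$ has order $n^{-1/3}$, while $\sqrt{j^d/n}$ has order $n^{-5/12}$. By (3) and (U1), w.h.p. $\Gamma\le0$ on $\Pi_j$. Lemma 2(ii) now gives $\delta^2=\Gamma(g)\le n\delta(M/\sqrt j)^j$, which proves the first claim.

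For the second, we construct a polynomial that isolates a minus point. Fix $\varepsilon>0$, and let $m$ be an odd integer with $m^d\sim\varepsilon n$. With $T_m$ the Chebyshev polynomial, put

$$
F(x)=\Bigl(\frac{T_m(s)}{ms}\Bigr)^{2d},\qquad s=\frac{|x|}{2R}.
$$

This is a polynomial in $x$ of degree less than $2dm$. It satisfies $F(0)=1$ and $0\le F\le\min\{1,(ms)^{-2d}\}$ for $|x|\le2R$. Integrating, for $\Lambda\ge1$,

$$
\int_{|x|\le2R}\min\{1,\Lambda F\}\le M\sqrt\Lambda/m^d,
$$

with $M$ independent of $\Lambda$. Define

$$
Z(a)=\sum_{y_i=+1}F(x_i-a),\qquad Y=\int_Ae^{-\Lambda Z(a)}\,da .
$$

By independence and boundedness of the density, for fixed $\Lambda$ and large $n$,

$$
\mathbb EY\ge|A|\bigl(1-M\sqrt\Lambda/m^d\bigr)^n\ge|A|e^{-2M\sqrt\Lambda/\varepsilon}.
$$

Changing one observation changes $Y$ by $O(1/n)$. The bounded differences inequality therefore gives $Y-\mathbb EY\to0$ in probability.

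Put $\eta=e^{-R^2/2}/2$ and $G=\{a\in A:Z(a)\le\eta\}$. Then $Y\le|G|+|A|e^{-\Lambda\eta}$. Fix $\Lambda$ so large that $\Lambda\eta>2M\sqrt\Lambda/\varepsilon$. It follows that w.h.p. $|G|$ exceeds a positive constant.

Given the labels and the plus points, the minus points are IID with density bounded below on $A$. So w.h.p. some minus point $a$ lies in $G$. The nonnegative function $u=\varphi F(\cdot-a)$ then has $\|u\|_A\le1$ and $\Gamma(u)\ge\varphi(a)-Z(a)\ge\eta$. By (6), $k\le3dm$ w.h.p. Since $\varepsilon$ was arbitrary, $k^d/n\to0$. □

We can thus fix a deterministic integer sequence $j_n$ with $j_n^d=o(n)$ such that, w.h.p., the interval $I_n=[n^{1/(8d)},j_n]$ contains $[k/2,2k]$.

### The degree cannot be lowered

Approximating $g$ could destroy its very small gain. The next lemma removes this difficulty: if the best gain in some degree is almost nonnegative, then it is positive with room to spare.

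**Lemma 4.** *Fix $\theta>0$. W.h.p., $|\lambda_j|>e^{-\theta j}$ for every integer $j\in I_n$.*

*Proof.* Put $\eta_j=e^{-\theta j/4}$. We first show that the following holds w.h.p.

> (∗) Whenever $j\in I_n$ and $u\in\Pi_j$ satisfies $\|u\|_A=1$ and $\Gamma(u)\ge-1$, there are a minus point $x_i$ and a coordinate $l$ with $|\partial_lu(x_i)|>\eta_j$.

By (U1) in degree $j_n$, all such $u$ satisfy $\int_A|u|=o(1)$, uniformly. Consider a convex piece $B$ of $A$ on which $|u|$ attains 1. Somewhere on $B$ we have $|u|<1/2$, so $\|\partial_lu\|_B\ge\kappa$ for some $l$.

Suppose that $|\partial_lu|\le\eta_j$ at every minus point. By (U2) in degree $j_n+1$, the same inequality holds on a $1-o(1)$ fraction of $B$. Remez's inequality, applied to $(\partial_lu)/\varphi$, gives $\kappa\le M(1+o(1))^{j+1}\eta_j$. This is false for large $n$, which proves (∗).

Now condition on the labels. Fix $j$, a minus point $x_i$, and a coordinate $l$. We bound the probability of the event

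$$
|\lambda_j|\le e^{-\theta j}\quad\text{and some maximizer $u$ in the definition of $\lambda_j$ has }\ \partial_lu(x_i)\ge\eta_j. \tag{7}
$$

Freeze the other sample points. Move $x_i$ along a segment in direction $l$ inside one convex piece of $A$, and let $t$ be its $l$th coordinate.

Suppose that (7) holds at $t$, with maximizer $u$, and also at a point $t'$ with $0<t'-t\le\eta_j/(Mj^4)$, where $M$ is the constant in (3). The same $u$ is admissible at $t'$, and only the term $u(x_i)$ of its gain changes. Taylor's theorem and (3) give

$$
e^{-\theta j}\ \ge\ \lambda_j(t')\ \ge\ -e^{-\theta j}+\tfrac12\eta_j(t'-t).
$$

Thus $t'-t\le4e^{-\theta j}/\eta_j$. Cover the segment by $O(j^4/\eta_j)$ intervals of length $\eta_j/(Mj^4)$. The set of $t$ at which (7) holds then has measure $O(j^4e^{-\theta j}/\eta_j^2)=O(j^4e^{-\theta j/2})$.

Since $x_i$ has a bounded density, Fubini's theorem gives the same bound on the probability of (7). The case $\partial_lu(x_i)\le-\eta_j$ is symmetric. There are at most $dn^2$ triples $(j,i,l)$, and $j\ge n^{1/(8d)}$, so w.h.p. none of these events occurs. Together with (∗), this proves the lemma. □

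An approximation that is accurate near $A$ may take large positive values elsewhere. We correct this at a small cost in degree.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and a compact set $S\subset X\setminus A$. There is $\kappa>0$ such that, for every large $k$, some real polynomial $Q\ge0$ of degree at most $(1-\varepsilon/2)k$ satisfies*

$$
Q\le e^{-\kappa k}\ \text{ on }A,\qquad Q\ge e^{(1-\varepsilon)kV}\ \text{ on }S.
$$

*Proof.* If $S$ is empty, take $Q=0$. Otherwise let $v=\min_SV>0$. By the definition and continuity of $V$, and by compactness, there are finitely many polynomials $q_l$ with $\|q_l\|_A\le1$ such that at each point of $S$ one of them satisfies

$$
\log|q_l|>(1-\varepsilon/4)\,V\deg q_l .
$$

Put $m_l=\lfloor(1-\varepsilon/2)k/(2\deg q_l)\rfloor$. Since $(1-\varepsilon/2)(1-\varepsilon/4)>1-3\varepsilon/4$, for large $k$ we have $\sum_l|q_l|^{2m_l}\ge e^{(1-3\varepsilon/4)kV}$ on $S$. Take $Q=e^{-\varepsilon vk/4}\sum_l|q_l|^{2m_l}$, which is a real polynomial on $\mathbb R^d$. □

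Fix $s\in(0,1)$, and let $J=\lfloor(1+s/4)k\rfloor$. For large $k$, Lemma 2(ii) gives $u\in\Pi_J$ with $\|g-u\|_X\le\delta^2k^{-sk/10}$. All minus points lie in $A$, so $\delta^2=\Gamma(g)\le n\|g\|_A$. W.h.p. we can therefore write $u=\tau\varphi p$, where

$$
p\in P_J,\qquad\|p\|_A=1,\qquad\tau\ge\delta^2/(2n).
$$

Since $k\ge n^{1/(7d)}$, w.h.p.

$$
\|g/\tau-\varphi p\|_X\le e^{-k}. \tag{8}
$$

We now show that $p$ nearly attains the greatest growth allowed by (4).

**Lemma 6.** *Fix $t>0$. W.h.p., some $z\in\mathbb C^d$ with $V(z)=t$ satisfies $|p(z)|\ge e^{(1-s)tJ}$.*

*Proof.* Suppose there is no such $z$. By the maximum principle, $|p|\le e^{(1-s)tJ}$ on $\{V<t\}$. Put $\varepsilon=s/4$, and note that

$$
(1-s)(1+\varepsilon)-(1-\varepsilon)^2=-\varepsilon-5\varepsilon^2.
$$

So (5), with $t'=(1-\varepsilon)t$, gives a real polynomial $q$ of degree at most $(1-\varepsilon)k$ with $\|p-q\|_A\le e^{-\varepsilon tk}$.

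Let $S=\{x\in X:V(x)\ge\varepsilon t/4\}$, and take $Q$ from Lemma 5. By (4) and $J\le2k$,

$$
|p-q|\le e^{-\varepsilon tk/2}\ \text{ on }X\setminus S,\qquad |q|\le2e^{(1-\varepsilon)kV}\le2Q\ \text{ on }S.
$$

Set $\tilde u=\varphi(q-2Q)$. It belongs to $\Pi_j$ for $j=\lfloor(1-\varepsilon/2)k\rfloor$, and w.h.p. $j\in I_n$. By (8), for a constant $\kappa>0$,

$$
|\tilde u-g/\tau|\le e^{-\kappa k}\ \text{ on }A,\qquad
\tilde u\le g/\tau+e^{-\kappa k}\ \text{ on }X\setminus S,\qquad
\tilde u\le0\ \text{ on }S.
$$

The first inequality controls the minus points, and the other two control the plus points. Hence

$$
\Gamma(\tilde u)\ge\Gamma(g)/\tau-ne^{-\kappa k}\ge-ne^{-\kappa k}.
$$

Also $\|\tilde u\|_A\ge e^{-R^2/2}/2$. Thus $\lambda_j\ge-e^{-\theta j}$ for the fixed constant $\theta=\min\{1,\kappa/2\}$ and large $n$.

On the event of Lemma 4, it follows that $\lambda_j>e^{-\theta j}\ge e^{-j}$. Then (6) gives $k\le(1+o(1))(1-\varepsilon/2)k$, a contradiction. □

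### From growth to ranking

*Proof of Theorem 1.* Part (a) follows from Lemmas 1 and 3. For the other parts, write $h=1-Cg$ and let

$$
E=\{x\in X:|p(x)|\le4e^{R^2/2}\}.
$$

By (8), $|g|\le2\tau$ on $A$. On $X\setminus E$, either $\varphi p<-4$ or $\varphi p>4$. In the first case $g<-3\tau$, so $h>\max_Ah$.

The second case is rare. Fix a compact $S\subset X\setminus A$, and take $Q$ from Lemma 5 with $\varepsilon=1/2$. Apply Lemma 1(iii) to $u=\varphi Q$. By Lemma 2(i), the right-hand side is at most

$$
ne^{-\kappa k}+k^{-k/2}(M\sqrt k)^{3k/4}=o(1).
$$

But $u\ge e^{-R^2/2}$ on $S$, and all sample points in $S$ are plus points. So w.h.p. none of them has $g>0$, and by (8) none has $\varphi p>4$. By (U2), $D(S\cap\{\varphi p>4\})=o_P(1)$. Compact sets exhaust $X\setminus A$, so

$$
1-\mathrm{sep}(h)\le\Pr(x_+\in E)+o_P(1). \tag{9}
$$

The left side does not depend on $s$, which we remain free to choose.

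*Part (b).* The set $\Omega=\mathbb C\setminus A$ is connected. By (4),

$$
U=V-J^{-1}\log|p|
$$

is nonnegative and superharmonic on $\Omega$. For compact $S\subset X\setminus A$, we have the weak Harnack inequality

$$
\int_SU(x)\,dx\le M_S\min_{\{V=1\}}U, \tag{10}
$$

where $M_S$ depends only on $A$ and $S$.

To check (10), use the Riesz decomposition (Ransford 1995). It writes $U$ as a nonnegative harmonic function plus a positive combination of the Green functions $G_\Omega(\cdot,\zeta)$ at the zeros $\zeta\in\Omega$ of $p$. Choose a domain $\Omega'$, relatively compact in $\Omega$, that contains $S\cup\{V=1\}$. Harnack's inequality in $\Omega'$ gives (10) for the harmonic term and for each term with $\zeta\notin\Omega'$. For $\zeta\in\Omega'$, the integral of $G_\Omega(\cdot,\zeta)$ over $S$ is uniformly bounded, because a logarithmic singularity is integrable on a line. Its values on $\{V=1\}$ are uniformly bounded away from zero. Summing the terms proves (10).

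By Lemma 6 with $t=1$, the minimum in (10) is w.h.p. at most $s$. On $E\cap S$ we have $U\ge\min_SV-o(1)$. Hence w.h.p.

$$
|E\cap S|\le 2M_S\,s/\min_SV .
$$

First choose $S$ so that $\Pr(x_+\notin S)$ is small, and then choose $s$ small. Since $x_+$ has a bounded density, (9) proves (b).

*Part (c).* We may assume $\rho<R$, as the claim is otherwise trivial. We may also assume that the ball containing $A$ has its center $a$ in $X$, by projecting the center onto $X$. Linear polynomials show that $V(z)\ge\log(|z-a|/\rho)$. Apply Lemma 6 with $t=\log(R/\rho)$. The resulting point $z$ satisfies $|z-a|\le R$, so $|z|\le2R$.

The Green function of the real unit ball is $\frac12\operatorname{arccosh}\bigl(|z|^2+|\sum_lz_l^2-1|\bigr)$ (Lundin's formula; see Klimek 1991). For $|z|\le2$ it is at most $\frac12\operatorname{arccosh}9=\log(2+\sqrt5)$. After rescaling, $|p(z)|\le(2+\sqrt5)^J\|p\|_X$.

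Put $\nu=|E|/|X|$, which is positive because $A\subset E$. Remez's inequality gives

$$
(R/\rho)^{(1-s)J}\le|p(z)|\le(2+\sqrt5)^J\,(4d/\nu)^J\,4e^{R^2/2}.
$$

Taking $J$th roots,

$$
\nu\le(1+o(1))\,4(2+\sqrt5)\,d\,(\rho/R)^{1-s}.
$$

Since $4(2+\sqrt5)<17$, a small fixed $s$ gives $\nu\le17d\rho/R$ w.h.p. Finally $\Pr(x_+\in E)\le L\nu$, and (9) proves (c). □

In one dimension, the proof also identifies the score. Letting $s\to0$ in (8) and (10) shows that

$$
\frac1k\log\frac{|h(x)-1|}{\|h-1\|_A}\ \longrightarrow\ V(x)
$$

in measure on $X\setminus A$, in probability. On a logarithmic scale, the SVM recovers the Green function of the negative region.

## Relation to Previous Work

The closest results are the AUC theorem of Doran and Ray (2014) and the extended treatment in their journal paper (2016). Kozdoba et al. (2018) analyze the population minimizer of SIL under cross-entropy. More generally, small excess risk implies good ranking for the logistic and exponential losses (Kotłowski, Dembczyński, and Hüllermeier 2011) and for strongly proper losses (Agarwal 2014). Menon, van Rooyen, and Natarajan (2016) give conditions under which instance-dependent noise preserves the optimal ranking.

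These arguments rely on a population target that orders the instances correctly. The hinge loss instead targets the majority label (Lin 2002), and its inability to estimate conditional probabilities is well understood (Bartlett and Tewari 2007). In our regime the target is constant. To our knowledge, Theorem 1 is the first ranking guarantee for the unmodified SVM in such a regime.

Several ingredients have precedents. Rifkin, Pontil, and Verri (1999) study exactly constant SVM solutions. The scaling in Lemma 1 corresponds to the initial segment of the regularization path for unbalanced classes (Hastie et al. 2004). Lemma 3 shows that here this segment extends to $C=\exp(n^{1/(6d)})$. Lemma 4 is in the spirit of the gap lemmas of smoothed analysis (Beier and Vöcking 2006).

The growth of polynomials outside a set also underlies support estimation with Christoffel functions (Lasserre and Pauwels 2019). There the degree and the estimator are designed for that purpose. Here the SVM selects the degree implicitly, and we must prove growth for the single random function that it returns.

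Finally, De Vito, Rosasco, and Toigo (2014) show that the Laplace kernel separates all closed sets, in the sense needed by their support estimators, while the Gaussian kernel does not. One might therefore expect the Laplace kernel to be better at finding the negative region. For the SVM, the opposite can happen.

## A Lower Bound for the Laplace Kernel

The Laplace kernel $K(x,x')=e^{-|x-x'|/\sigma}$ is universal, as the Gaussian kernel is. On the line, however, it can fit each minus point locally. When minus points are rare, the score is pinned to 1 at most sample points and sags between them. It sags most where the sample is sparse, whatever the true label.

**Definition 3 (Threshold process).** *For $0<\rho<1$ and $0<\gamma<\frac12$, the process $\mathrm{THR}(\rho,\gamma)$ puts half its mass uniformly on the negative region $A=[0,\rho]$ and half uniformly on $(\rho,1+\rho]$. It has $c=1-\gamma$ on $A$ and $c=1$ elsewhere.*

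This is a regular high-noise process, so Theorem 1(b) applies to it. For $\gamma=2^{1-r}$ with $r\ge3$, it arises from bags of $r$ IID instances.

**Theorem 2.** *For $\mathrm{THR}(\rho,\gamma)$,*

$$
\limsup_{n\to\infty}\ \mathbb E\Bigl[\sup_h\mathrm{AUC}(h)\Bigr]\ \le\ 3\sqrt\rho+4\sqrt\gamma,
$$

*where the supremum is over all Laplace-kernel SVM solutions, for all $\sigma>0$ and $C>0$.*

*Proof.* Assume that the sample points are distinct and that $1\le n_-<n_+$, as holds w.h.p. Fix $\sigma$, $C$, and a solution $h$. Write $g=1-h=b+w$ with $w\in H$. Here $H$ is the Sobolev space with

$$
\|w\|^2=\frac12\int_{\mathbb R}\bigl(\sigma w'^2+w^2/\sigma\bigr).
$$

First, $w\ne0$. The best constant score is $1$. Subtracting from it a small tent function, supported near one minus point, lowers the loss linearly at a quadratic cost in the regularizer.

Second, $g\ge0$. Replacing $g$ by $g_+$ increases no hinge term. It does not increase the norm either, because $|g_+-b_+|\le|w|$ and $|(g_+)'|\le|w'|$. The $H$-part of a solution is unique, so $g_+-g$ is constant. As $g$ is not constant, this forces $g\ge0$.

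The optimality conditions give

$$
w=-\sum_i\alpha_iy_iK(x_i,\cdot),\qquad\sum_i\alpha_iy_i=0,\qquad0\le\alpha_i\le C,
$$

with $\alpha_i=C$ whenever $y_ih(x_i)<1$. In particular $\int w=0$. So $w$ is negative somewhere, and $g\ge0$ implies $b>0$.

The weights of the plus points sum to at most $Cn_-$, so at most $n_-$ plus points have $g>0$. Hence $g$ vanishes at all but at most $2n_-$ sample points.

Call the gap between two consecutive sample points *clean* if $g$ vanishes at both ends. At most $4n_-$ gaps are not clean. Inside a clean gap, $\sigma^2w''=w$, with $w=-b$ at the ends. At a point whose distances to the two ends are $s$ and $t$, solving this equation gives

$$
g=\frac{2b}{1+\coth(s/2\sigma)\coth(t/2\sigma)}. \tag{11}
$$

This is strictly increasing in each of $s$ and $t$.

Put $\ell=\sqrt\rho/n$, and consider three conditions on the test pair:

1. $x_+$ has no sample point within distance $\ell$.
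2. $x_-$ has a sample point within distance $\ell$ on each side.
3. Both test points lie in clean gaps.

If all three hold, (11) gives $h(x_+)<h(x_-)$.

The first two conditions do not depend on $h$. Over the sample and the test pair, Condition 1 fails with probability at most $n\ell+o(1)=\sqrt\rho+o(1)$. Condition 2 fails with probability at most

$$
2\bigl(1-\ell/(2\rho)\bigr)^n+o(1)\le2e^{-1/(2\sqrt\rho)}+o(1)\le2\sqrt\rho+o(1).
$$

For Condition 3, let $\Delta_0,\dots,\Delta_n$ be the $D$-masses of the intervals into which the sample cuts the line. These are uniform spacings, so $\mathbb E\sum_i\Delta_i^2=2/(n+2)$. The two outer intervals have expected mass $o(1)$. By Cauchy–Schwarz, the gaps that are not clean have total mass at most $(4n_-\sum_i\Delta_i^2)^{1/2}$, whatever $h$ is. Since $\mathbb En_-=\gamma n/2$, the expectation of this bound is at most $2\sqrt\gamma$. The laws of $x_+$ and $x_-$ sum to $2D$, so Condition 3 contributes at most $4\sqrt\gamma+o(1)$.

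Adding the three contributions proves the theorem. □

## Implications for Empirical Evaluation

We report no experiments, but the results bear on how experiments with SIL should be read.

**Tuning.** In the setting of Theorem 1, the ranking does not depend on $C$ over a very wide range. In the setting of Theorem 2, with $\rho$ and $\gamma$ small, no choice of $C$ and $\sigma$ helps, even one made with the true instance labels.

**Solver tolerance.** Theorem 1 concerns exact solutions, and this cannot be relaxed much. The reflected score $2-h$ has the same norm as $h$ and the opposite ranking. By part (a), its objective value exceeds the optimum by at most $2nC^2\exp(-n^{1/(6d)})$. For $d=1$ and fixed $C$, there are thus points within every inverse-polynomial tolerance of the optimum whose AUC tends to 0.

**Linear kernels.** The mean computed in (U1) is strictly negative for every nonzero affine function $u$. By the uniform law of large numbers on the unit sphere of affine functions, w.h.p. $\Gamma(u)<0$ for all such $u$. Then (2) shows that $h\equiv1$ is the only linear SVM solution, for every $C$. This is the degeneracy of Rifkin, Pontil, and Verri (1999). The argument needs only a finite first moment in place of bounded support, so it covers the constant-noise synthetic distribution of Doran and Ray when $\gamma<\frac12$. The high AUC reported there cannot persist for exact solutions as $n\to\infty$.

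## Conclusion

We have studied how far the ranking guarantee for SIL extends to the SVM when positive labels are the majority everywhere. For regular high-noise processes, the exact Gaussian SVM with fixed parameters converges to a constant. Its vanishing deviation still ranks perfectly in the limit in one dimension, and obeys an explicit geometric bound in every dimension. The Laplace SVM can rank almost backwards on a one-dimensional threshold problem, however it is tuned.

We have not proved that the Gaussian SVM has AUC tending to 1 for every regular high-noise process when $d\ge2$. Lemma 6 holds in all dimensions, but the Harnack argument that spreads its conclusion over the positive region is specific to one complex variable. That extension, and a rate of convergence for the AUC, remain open.
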